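\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\e}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bst}{\boldsymbol{\theta}}
\newcommand{\bsth}{\hat{\boldsymbol{\theta}}}
\newcommand{\bstt}{\tilde{\boldsymbol{\theta}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ind}{\mathsf{1}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Cluster-Seeking Shrinkage with Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
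\maketitle

\begin{abstract}
A vector $\bst\in\R^n$ is observed in white Gaussian noise of known variance $\sigma^2$. A cluster-seeking James-Stein estimator cuts the real line into $L$ intervals and shrinks the observations in each interval towards an attractor. Srinath and Venkataramanan showed how to track the best of a fixed number of such estimators, each with prescribed cuts and attractors, with a guarantee that weakens as $\norm{\bst}^2/n$ grows.

We replace this benchmark by an oracle that sees both $\bst$ and the data, and then chooses the cuts and an arbitrary affine rule on each interval. We construct one estimator whose loss exceeds that of the oracle by $O(\sigma^2L\log^2(en/L))$, simultaneously for all $L$ and uniformly over $\bst\in\R^n$. This order is minimax for every $3\le L\le n$. The probability of a further excess $n\sigma^2\e$ decays exponentially in $n$, with an exponent that does not depend on $\bst$. For small $\e$ the exponent is of order $\e/\log(1/\e)$ up to iterated logarithms, in place of the earlier $\e^2$, and no estimator has an exponent of larger order than $\e/\log(1/\e)$.
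\end{abstract}

\begin{IEEEkeywords}
Clustering, Compound decisions, Large deviations, Minimax regret, Oracle inequalities, Shrinkage
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{uppose} that a deterministic vector $\bst\in\R^n$ is to be recovered from
\[
\by=\bst+\bw,\qquad \bw\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),
\]
where $\sigma$ is known. An estimator $\bsth$ has loss $\norm{\bsth-\bst}^2$ and risk $R(\bst,\bsth)=\E\norm{\bsth-\bst}^2$. The James-Stein estimator \cite{JS} shrinks all the observations towards one point, and gains little over $\by$ when the $\theta_i$ form several distant groups.

Srinath and Venkataramanan \cite{SV} therefore proposed to find the groups from the data. Let $\mathcal S_L$ be the set of rules
\[
f(x)=a_j+\lambda(x-a_j),\qquad x\in I_j,
\]
where $I_1,\dots,I_L$ are intervals (possibly empty) that partition $\R$, $a_j\in\R$ and $0\le\lambda\le1$. Their $L$-cluster estimator $\bsth_{JS_L}$ applies a particular data-dependent member of $\mathcal S_L$ to each $y_i$. Their hybrid estimator $\bsth_{JS_{H,L}}$ selects one of $\bsth_{JS_1},\dots,\bsth_{JS_L}$. Its guarantee \cite[Theorems 2 and 4]{SV} is that, for fixed $L$,
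\begin{equation}\label{eq:SV}
\Prob\Big(\norm{\bsth_{JS_{H,L}}-\bst}^2-\min_{l\le L}\norm{\bsth_{JS_l}-\bst}^2\ge n\e\Big)
\le C\exp\Big(-\frac{cn\min(\e^2,1)}{\max(\norm{\bst}^2/n,1)}\Big),
\end{equation}
and that its excess risk is $o(n)$ when $\norm{\bst}^2/n$ is bounded. The candidates in \eqref{eq:SV} may have poorly placed cuts. How to choose $L$ is left open in \cite{SV}.

We use a benchmark that involves no such choices. Let $\F_L\supset\mathcal S_L$ be the set of functions that are affine on each interval of some partition of $\R$ into at most $L$ intervals. Jumps are allowed. Define the \emph{oracle loss}
\[
\Orc_L:=\min_{f\in\F_L}\sum_{i=1}^n\big(f(y_i)-\theta_i\big)^2 .
\]
The minimum is taken for each realization of $\by$. Thus $\Orc_L$ is at most the loss of every estimator with $L$ clusters, however its cuts, attractors and shrinkage factors are tuned. Our contributions are the following.
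\begin{itemize}
\item We construct an estimator whose loss is at most $\min_L\{\Orc_L+C\sigma^2L\log^2(en/L)\}$, with high probability and in expectation. Nothing is assumed about $\bst$, and no maximum number of clusters is specified (Theorem \ref{thm:upper}).
\item We prove a matching lower bound for all $3\le L\le n$, which holds even against the best fixed rule in $\mathcal S_L$ (Theorem \ref{thm:lower}). In particular, the oracle can be matched to within $o(n)$ uniformly in $\bst$ if and only if $L=o(n)$.
\item We replace the exponent in \eqref{eq:SV} by one that is free of $\bst$ and nearly linear in $\e$. For small $\e$ it is optimal up to a power of $\log\log(1/\e)$ (Theorem \ref{thm:tail}).
\end{itemize}

\subsection{Related work}
George \cite{George} and Leung and Barron \cite{LB} combine estimators attached to fixed subspaces. Here the subspaces depend on the ordering of the observations, and hence on the noise. The oracle regresses $\bst$ on $\by$, a view of shrinkage due to Stigler \cite{Stigler}. Barbehenn and Zhao \cite{BZ} develop this view for monotone rules, including rules with jumps. Their bounds on the total excess risk are polynomial in $n$ and grow with $\max_i|\theta_i|$.

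Nonparametric empirical Bayes methods \cite{Zhang,BG,JZ} compete with the best coordinatewise rule of any shape. For i.i.d.\ means in a fixed bounded interval, Chen and Wu \cite{CW} recently showed that the optimal total regret has order $(\log n/\log\log n)^2$, matching a lower bound of Polyanskiy and Wu \cite{PW}. In that model their benchmark is stronger, in expectation, than any fixed rule in $\F_L$. Some restriction on the spread of the means is necessary for it, because widely separated means are recovered almost exactly by a rule that knows their values. Our results hold on all of $\R^n$, compare realized losses, and identify the cost of each cluster.

Several of our tools are borrowed. Fourier kernels with bandwidth of order $1/\sqrt{\log n}$ appear in \cite{Zhang}. Chen, Lei, Sudijono, Sun and Xie \cite{ASSURE} use such a kernel to extend Stein's identity \cite{Stein} to threshold decisions. This is the closest precedent for our treatment of cluster boundaries, for which \cite{SV} uses a box kernel. The last step of our construction is the $Q$-aggregation of Dai, Rigollet and Zhang \cite{DRZ}, and our choice of resolution is in the spirit of Lepski \cite{Lepski}. Theorem \ref{thm:lower} perturbs a Gaussian prior, as is done in \cite{PW}.

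Section \ref{sec:pilot} constructs a pilot estimator, and Section \ref{sec:hybrid} turns it into the final one. Section \ref{sec:lower} states the lower bounds. The theorems are proved in Section \ref{sec:proofs} and the lemmas in the appendices. Section \ref{sec:conc} lists what remains open.

\subsection{Notation}
We write $f(\by)$ for the vector with entries $f(y_i)$. The intervals on which $f\in\F_L$ is affine are its \emph{pieces}, and their finite endpoints are its \emph{breakpoints}. Note that $\F_a+\F_b\subset\F_{a+b-1}$. The standard normal density and upper tail are $\phi$ and $Q$, and $\hat K(\xi)=\int K(x)e^{-i\xi x}dx$. From now on, $C$ and $c$ are positive absolute constants that may change from line to line. Except in the statements of theorems and corollaries we take $\sigma=1$; the general case follows by rescaling.

A \emph{cell} is an interval $[j,j+1)$ with $j\in\mathbb Z$. Put
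\[
p(x)=\sum_{i=1}^n\phi(x-\theta_i),\qquad P_j=\int_j^{j+1}p,\qquad N_j=\#\{i:y_i\in[j,j+1)\}.
\]
For a sequence $(a_j)$, let $a_j^*=\sum_l e^{-2|l-j|}a_l$.

Let $H$ be a large absolute constant. For $k\ge1$ define
\[
B_k=\sqrt{\log(H+n/k)},\qquad u_k=kB_k^2,\qquad \psi(k)=kB_k^4,\qquad t_k=\frac{u_k}{\log^3B_k}.
\]
We write $B$ and $u$ when $k$ is clear. Then $ne^{-B^2}\le k$, $t_k\ge k$, $\psi$ is increasing, and $\psi(ak)\le a\psi(k)$ for $a\ge1$. A \emph{level} is an element of $\{1,2,4,\dots\}$. Every lemma holds for all $H$ above an absolute constant, \emph{with constants that do not depend on $H$}. In particular, $B$ may always be assumed large. The value of $H$ is fixed in the proof of Theorem \ref{thm:upper}.

\section{A pilot estimator for all clusterings}\label{sec:pilot}
To compare the losses of two rules, we need to estimate $\langle\bw,h(\by)\rangle$, where $h$ is their difference. For fixed $h$,
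\[
\E\langle\bw,h(\by)\rangle=-\int hp' .
\]
If $h$ is continuous, this equals $\E\sum_ih'(y_i)$. Near a jump of $h$ we need an estimate of $p'$.

Fix a real, even Schwartz function $\chi$ such that $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-6,6]$. At level $k$ define two kernels by
\[
K_1(x)=B\chi(Bx)e^{-x^2/2},\qquad \hat K_2(\xi)=1-\exp\big(-7B^2\sech(\xi/(3B))\big),
\]
and let $D_r(x)=\sum_iK_r'(x-y_i)$ for $r=1,2$. Both are nearly unbiased for $p'(x)$. The first is more accurate where $p$ varies slowly. The second is less affected by a large cluster nearby, since $K_2$ decays exponentially at a rate proportional to $B$. Call cell $j$ \emph{flagged} if $N_j^*>B^8(N_j+1)$. Let $D=D_2$ on the flagged cells and $D=D_1$ elsewhere.

\begin{defi}
A \emph{test function} at level $k$ is an $h\in\F_{100k}$ with $|h|\le1$ and $\norm{h(\by)}^2\le u$. A vector $\bv\in\R^n$ \emph{passes level $k$} if the following hold, where $C_0$ is the constant of Lemma \ref{lem:pass}.
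\begin{enumerate}[(T1)]
\item $\sum_{i\in I}(y_i-v_i)^2\le C_0B^2u$ for every set $I$ of at most $u$ indices.
\item $|\langle\by-\bv,g(\by)\rangle-\sum_ig'(y_i)|\le C_0Bu$ whenever $g$ is continuous and both $g$ and its right derivative $g'$ are test functions.
\item $|\langle\by-\bv,h(\by)\rangle+\int hD|\le C_0Bu$ for every test function $h$ that vanishes outside at most $40k$ cells.
\end{enumerate}
Let $\kappa(\bv)$ be the least level such that $\bv$ passes it and all higher levels.
\end{defi}
As $k\to\infty$ the left sides stay bounded and $u\to\infty$, so $\kappa(\bv)$ is finite. The minimizers of $\kappa$ form a closed convex set. The \emph{pilot estimator} $\bstt$ is the point of this set nearest to $\by$. It depends only on $\by$, and $\kappa(\bstt)\le\kappa(\bst)$.

The first lemma says that piecewise affine functions can hardly distinguish two vectors that pass the same level.

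\begin{lemma}\label{lem:pair}
If $\bv$ and $\bv'$ pass level $k$, then for all $h\in\F_{2k}$,
\[
|\langle\bv-\bv',h(\by)\rangle|\le C_1\sqrt{\psi(k)}\,\norm{h(\by)},\qquad C_1:=2\sqrt{C_0}+12C_0 .
\]
\end{lemma}

We would like $\bst$ itself to pass. We prove this when $p$ has few steep slopes. Let $s=p'/p$. Since $\log p(x)+x^2/2$ is convex, $s'\ge-1$.

\begin{defi}
A \emph{rising shoulder} at level $k$ is an interval $[a,b]$ with
\[
p(a)\ge B^5,\qquad s(a)=1,\qquad s(b)=\tfrac14,\qquad \tfrac14<s<1\ \text{ on }(a,b).
\]
Its \emph{top} is $b$. Falling shoulders and their tops are defined by reflecting the real line. Level $k$ is \emph{crowded} if there are more than $6k$ shoulders in all.
\end{defi}
Being crowded is a deterministic property of $\bst$. The shoulders are disjoint, each has length at least $3/4$, and $p\ge B^5$ on them. Since $\int p=n$, a crowded level has $6k<n$.

\begin{lemma}\label{lem:pass}
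There is an absolute constant $C_0$ such that, if level $k$ is not crowded, then $\bst$ passes it with probability at least $1-Ce^{-t_k}$.
\end{lemma}

At a crowded level, a moderate increase in the number of clusters lowers the oracle loss by much more than $\psi(k)$.

\begin{lemma}\label{lem:gain}
If level $k$ is crowded, then $\Orc_{3k}\le\Orc_k-B_k\psi(k)/200$ with probability at least $1-Ce^{-t_k}$.
\end{lemma}

Lemmas \ref{lem:pair}--\ref{lem:gain} are proved in Appendix \ref{app:pilot}. The dichotomy between the last two is what gives the sharp rate. Using $K_2$ everywhere would cost a factor $\log^3B$ in our bounds.

\section{A hybrid estimator with any number of clusters}\label{sec:hybrid}
For $\bz\in\{f(\by):f\in\F_n\}$, let $L(\bz)$ be the least $L$ such that $\bz=f(\by)$ for some $f\in\F_L$. Put $A=4C_1^2$. For a finitely supported probability measure $\mu$ on these vectors, with mean $\mathbf m_\mu$, let
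\[
J(\mu)=\tfrac12\norm{\mathbf m_\mu-\bstt}^2+\int\Big[\tfrac12\norm{\bz-\bstt}^2+A\psi(L(\bz))\Big]\mu(d\bz).
\]
The hybrid estimator is
\begin{equation}\label{eq:est}
\bsth_\star=\mathbf m_{\hat\mu},\qquad \hat\mu\in\arg\min J .
\end{equation}
The minimum is attained. Indeed, $n+2$ atoms suffice by Carath\'eodory's theorem, the integrand is lower semicontinuous, and its quadratic growth makes escaping atoms irrelevant to the mean of a minimizing sequence. The mean $\mathbf m_{\hat\mu}$ is unique by strict convexity. For measurability, note that (T2) and (T3) can be checked on functions with rational parameters.

For $\e>0$ put
\[
\ell_\e=\log(e+1/\e),\qquad \mathcal I(\e)=\frac{\e}{\ell_\e\log^3(e\ell_\e)} .
\]

\begin{thm}\label{thm:upper}
There are absolute constants $C_\star,C,c>0$ for which the following holds. Let
\[
\Orc_\star=\min_{1\le L\le n}\Big\{\Orc_L+C_\star\sigma^2L\log^2\frac{en}{L}\Big\}.
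\]
For every $n\ge1$ and every $\bst\in\R^n$, the estimator \eqref{eq:est} satisfies:
\begin{enumerate}[(1)]
\item For all $\e>0$,
\[
\Prob\big(\norm{\bsth_\star-\bst}^2>\Orc_\star+n\sigma^2\e\big)\le Ce^{-cn\mathcal I(\e)}.
\]
\item $R(\bst,\bsth_\star)\le\E\,\Orc_\star$.
\end{enumerate}
\end{thm}
The proof is in Section \ref{sec:pf1}. Since $\Orc_L\le\min_{l\le L}\norm{\bsth_{JS_l}-\bst}^2$, we obtain a direct counterpart of \eqref{eq:SV}.

\begin{corr}\label{cor:SV}
If $n\e\ge2C_\star L\log^2(en/L)$, then for every $\bst\in\R^n$,
\[
\Prob\Big(\norm{\bsth_\star-\bst}^2-\min_{l\le L}\norm{\bsth_{JS_l}-\bst}^2>n\sigma^2\e\Big)\le Ce^{-cn\mathcal I(\e/2)}.
\]
\end{corr}

\begin{rem}
For fixed $L$, the values of $\e$ excluded here have $n\e^2$ bounded, and there \eqref{eq:SV} gives no decay. Also $\mathcal I(\e)\ge c\min(\e^2,1)$. Hence $\bsth_\star$ satisfies \eqref{eq:SV} with the denominator deleted. The excess risk improves from $o(n)$ under bounded $\norm{\bst}^2/n$ to $O(\log^2n)$ for all $\bst$.
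\end{rem}

\section{Lower bounds}\label{sec:lower}
\begin{thm}\label{thm:lower}
For all $3\le L\le n$ and every estimator $\bsth$,
\[
\sup_{\bst\in\R^n}\Big\{R(\bst,\bsth)-\inf_{f\in\mathcal S_L}R(\bst,f(\by))\Big\}\ge c\,\sigma^2L\log^2\frac{en}{L}.
\]
\end{thm}
The proof is in Section \ref{sec:pf2}. Because $\E\,\Orc_L\le\inf_{f\in\mathcal S_L}R(\bst,f(\by))$, the two theorems determine the minimax regret.

\begin{corr}
Uniformly over $3\le L\le n$,
\[
\inf_{\bsth}\sup_{\bst\in\R^n}\big\{R(\bst,\bsth)-\E\,\Orc_L\big\}\asymp\sigma^2L\log^2\frac{en}{L}.
\]
The same holds with $\E\,\Orc_L$ replaced by the risk of the best fixed rule in $\mathcal S_L$ or in $\F_L$. The single estimator $\bsth_\star$ attains this order for all $L$.
\end{corr}

The next result, proved in Section \ref{sec:pf3}, limits the exponent.

\begin{thm}\label{thm:tail}
For every integer $1\le k\le n/2$ and every estimator $\bsth$, there is a $\bst$ whose entries take at most two values such that
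\[
\Prob\Big(\Orc_2=0\ \text{ and }\ \norm{\bsth-\bst}^2\ge c\,\sigma^2k\log\frac{en}{k}\Big)\ge e^{-Ck}.
\]
\end{thm}

\begin{rem}
Fix a small $\e$, let $n$ be large, and take $k=\lceil C'n\e/\ell_\e\rceil$ with $C'$ a large absolute constant. The loss in Theorem \ref{thm:tail} is then at least $2n\sigma^2\e$. So $\mathcal I(\e)$ in Theorem \ref{thm:upper} cannot be replaced by a function of larger order than $\e/\ell_\e$ as $\e\to0$.
\end{rem}

\section{Proofs}\label{sec:proofs}
\subsection{Mathematical preliminaries}
A set with $M$ elements has at most $(e+eM/r)^r$ subsets of size at most $r$, for any real $r>0$. We use the following form of Talagrand's inequality, which for a single function is Bernstein's inequality.

\begin{fact}[{consequence of \cite[Theorem 1.1]{KR}}]\label{fact:KR}
Let $X_1,\dots,X_n$ be independent, and let $\mathcal G$ be a countable family of measurable functions bounded in absolute value by $b$. Put $Z=\sup_{F\in\mathcal G}\sum_i(F(X_i)-\E F(X_i))$ and $V=\sup_{F\in\mathcal G}\sum_i\operatorname{Var}F(X_i)$. Then for all $t>0$,
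\[
\Prob\big(Z>2\E Z+C\sqrt{Vt}+Cbt\big)\le e^{-t}.
\]
\end{fact}

Put $d_j=(N_j-P_j)^2/(N_j+P_j)$. Since $|N_j-P_j|\le(N_j+P_j)/3+3d_j/4$,
\begin{equation}\label{eq:NP}
N_j\le2P_j+2d_j,\qquad P_j\le2N_j+2d_j .
\end{equation}
The same inequalities hold for the starred sequences, and $d_j\le d_j^*$. The next three lemmas concern a fixed level $k$ and are proved in Appendix \ref{app:general}.

\begin{lemma}\label{lem:emp}
There is an event $\mathcal E_k$ of probability at least $1-Ce^{-u}$ on which the following hold.
\begin{enumerate}[(a)]
\item $\sum_iw_i^2\ind_{\{|w_i|>2B\}}\le Cu$.
\item For all $h\in\F_{100k}$ with $|h|\le1$, writing $\Delta(h)=(u\int h^2p)^{1/2}+u$,
\[
\Big|\sum_ih(y_i)^a-\int h^ap\Big|\le C\Delta(h)\quad(a=1,2),\qquad
\Big|\langle\bw,h(\by)\rangle+\int hp'\Big|\le CB\Delta(h).
\]
In particular, every test function has $\int h^2p\le Cu$ and $\Delta(h)\le Cu$.
\item $\sum_{j\in S}d_j^*\le Cu$ for every set $S$ of at most $40k$ cells.
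\end{enumerate}
\end{lemma}

Let $\Lambda_1=B$, $\Lambda_2=B\log^{3/2}B$ and $\rho_r=p*|K_r'|$.

\begin{lemma}\label{lem:ker}
The kernels have the following properties.
\begin{enumerate}[(a)]
\item $\int e^{|x|}|K_r'(x)|dx\le C\Lambda_r$, $\ \norm{K_r'}_\infty\le C\Lambda_r^2$, and $\norm{p*K_r'-p'}_1\le Ck$, for $r=1,2$.
\item For $x$ in cell $j$, $\ \rho_1(x)\le CBp(x)+CB^{-9}P_j^*$ and $P_j\le Bp(x)+CB^{-9}P_j^*$.
\item If $|h|\le1$, then $\int h^2\rho_2\le C\Lambda_2(\int h^2p+k)$.
\end{enumerate}
\end{lemma}

Call a cell \emph{remote} if its distance from every $\theta_i$ exceeds $B^2$. At most $CnB^2$ cells are not remote.

\begin{lemma}\label{lem:tal}
Fix $r\in\{1,2\}$, $a\ge1$, and a deterministic set $S$ of at most $40k$ cells. With probability at least $1-\exp(-auB^2/\Lambda_r^2)$,
\[
\Big|\int h(D_r-p')\Big|\le CaBu
\]
for all measurable $h$ that vanish outside $S$ and the remote cells and satisfy $|h|\le1$ and $\int h^2\rho_r\le a\Lambda_ru$.
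\end{lemma}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf1}
We first show that, for every $\by$ and every $1\le L\le n$,
\begin{equation}\label{eq:det}
\norm{\bsth_\star-\bst}^2\le\Orc_L+2A\psi(L)+A\psi(\kappa(\bst)).
\end{equation}
Let $\bz=f(\by)$ attain $\Orc_L$. The function $t\mapsto J((1-t)\hat\mu+t\delta_{\bz})$ is quadratic, has leading coefficient $\frac12\norm{\bz-\bsth_\star}^2$, and has a nonnegative derivative at $0$. Hence $J(\delta_\bz)\ge J(\hat\mu)+\frac12\norm{\bz-\bsth_\star}^2$. Expanding the squares about the mean $\bsth_\star$ of $\hat\mu$ gives
\begin{equation}\label{eq:Q}
\norm{\bsth_\star-\bstt}^2-\norm{\bz-\bstt}^2\le A\psi(L)-\int\Big[\tfrac12\norm{\bz'-\bz}^2+A\psi(L(\bz'))\Big]\hat\mu(d\bz').
\end{equation}
For each $\bz'$, let $k$ be the least level that is at least $\max\{L,L(\bz'),\kappa(\bst)\}$. It is at most twice this maximum, and both $\bst$ and $\bstt$ pass it. By Lemma \ref{lem:pair},
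\[
2\langle\bstt-\bst,\bz'-\bz\rangle\le\tfrac12\norm{\bz'-\bz}^2+2C_1^2\psi(k)
\le\tfrac12\norm{\bz'-\bz}^2+A\big[\psi(L)+\psi(L(\bz'))+\psi(\kappa(\bst))\big].
\]
Integrate this against $\hat\mu$ and add \eqref{eq:Q}. The left sides sum to $\norm{\bsth_\star-\bst}^2-\norm{\bz-\bst}^2$, which proves \eqref{eq:det}.

The constant $A$ does not depend on $H$. We now fix $H$ large enough for the lemmas and such that $\sqrt{\log H}\ge1600A$. In the rest of this proof, constants may depend on this fixed $H$.

Fix a level $k$. Let $\Omega_k$ be the event that the conclusion of Lemma \ref{lem:pass} holds at every uncrowded level $\ge k$, and that of Lemma \ref{lem:gain} holds at every crowded level $\ge k$. Since $B_{2^jk}^2\le B_k^2\le(1+j)B_{2^jk}^2$, we have $t_{2^jk}\ge2^jt_k/(1+j)$. A union bound therefore gives $\Prob(\Omega_k^c)\le Ce^{-t_k}$. We claim that on $\Omega_k$,
\begin{equation}\label{eq:X}
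X:=\norm{\bsth_\star-\bst}^2-\min_{L\le n}\{\Orc_L+4A\psi(L)\}\le A\psi(k).
\end{equation}
If no level $\ge k$ is crowded, then $\kappa(\bst)\le k$ and \eqref{eq:det} gives the claim. Otherwise let $m\ge k$ be the largest crowded level. Then $6m<n$ and $\kappa(\bst)\le2m$. For $L\ge m$, \eqref{eq:det} bounds the loss by $\Orc_L+4A\psi(L)$. For $L<m$, apply \eqref{eq:det} with $3m$ pieces and then Lemma \ref{lem:gain}:
\[
\norm{\bsth_\star-\bst}^2\le\Orc_{3m}+8A\psi(m)\le\Orc_m+(8A-B_m/200)\psi(m)\le\Orc_m\le\Orc_L .
\]
This proves \eqref{eq:X}.

For part (1), take the least level $k$ with $A\psi(2k)>n\e$. Then $A\psi(k)\le n\e+A\psi(1)$. Also $n\e<2AkB^4$, so
\[
B^2\le\log(H+2AB^4/\e)\le C+4\log B+\ell_\e ,
\]
and hence $B^2\le C\ell_\e$. It follows that $t_k=\psi(k)/(B^2\log^3B)\ge cn\mathcal I(\e)$, and so
\[
\Prob\big(X>n\e+A\psi(1)\big)\le Ce^{-cn\mathcal I(\e)}.
\]
For part (2), summing over the levels gives
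\[
\E\max(X,0)\le A\psi(1)+\sum_kA\psi(2k)\Prob(\Omega_k^c)\le C\psi(1)\Big(1+\sum_kke^{-k}\Big)\le C\psi(1).
\]
Both parts follow, since $\psi(1)\le\psi(L)\le CL\log^2(en/L)$ for $1\le L\le n$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf2}
We hide narrow bumps in a wide Gaussian prior. A rule that knows their positions profits from each bump at the cost of two pieces, while the data do not reveal the positions. The notation of this subsection, including $B$, is local to it.

Let $r\ge1$ satisfy $2r+1\le L$, and suppose that $m=\lfloor\sqrt{n/r}\rfloor$ is at least a large absolute integer $m_0$. We show that the supremum in the theorem is at least $cr\log^2m$. Put
\[
\tau=rm,\qquad\lambda=\frac{\tau^2}{1+\tau^2},\qquad B^2=\frac{\log m}{8},\qquad\eta^2=\frac{\alpha B^3}{m},\qquad\omega(x)=\frac1{1+x^2}.
\]
Here $\alpha$ is a small absolute constant, chosen before $m_0$. Note that $m\le n/\tau\le4m$. Split $\{1,\dots,\tau\}$ into $r$ blocks of size $m$, and form $S$ by drawing one element from each block, uniformly and independently.

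\emph{The prior.} Let
\[
\zeta(x)=\int_{-1}^1(1-|\xi|)e^{i\xi x}d\xi=\Big(\frac{\sin(x/2)}{x/2}\Big)^2,\qquad
b(x)=\int_{-1}^1(1-|\xi|)e^{B^2\xi^2/(2\lambda)}e^{iB\xi x/\lambda}d\xi .
\]
Then $|\zeta|,|\zeta'|\le C\omega$, and $\zeta'\le-c_0<0$ on $[1,2]$. The function $b$ is real. A direct bound for $|x|\le1$ and two integrations by parts for $|x|>1$ give $|b|\le Ce^{2B^2}\omega=Cm^{1/4}\omega$. So for large $m_0$ the function $1+\eta\sum_{j\in S}b(\theta-\lambda j)$ lies in $[1/2,3/2]$. Given $S$, draw the $\theta_i$ independently from the law whose density with respect to $\mathcal N(0,\tau^2)$ is proportional to this function.

Under the prior $\mathcal N(0,\tau^2)$, the posterior given $y_i=x$ is $\mathcal N(\lambda x,\lambda)$, and the posterior mean of $b(\theta_i-\lambda j)$ is $\zeta(B(x-j))$. Therefore, given $S$, the $y_i$ are i.i.d.\ with density
\[
p_S=\frac{(1+\eta z_S)p_0}{Z_S},\qquad z_S(x)=\sum_{j\in S}\zeta(B(x-j)),\qquad Z_S=1+\eta\int z_Sp_0,
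\]
where $p_0$ is the $\mathcal N(0,1+\tau^2)$ density. As $0\le z_S\le C$, we have $p_0/2\le p_S\le2p_0$. Also $p_0\le C/\tau$ everywhere, and $p_0\ge c/\tau$ on $[0,\tau+1]$. By Tweedie's formula, $\E[\theta_i\mid S,\by]=\lambda y_i+e_S(y_i)$, where $e_S=\eta z_S'/(1+\eta z_S)$.

\emph{The gain from knowing $S$.} For $j\in S$ and $x\in I_j:=[j+1/B,j+2/B]$,
\[
z_S'(x)\le-c_0B+CB\sum_{l\ne0}(Bl)^{-2}\le-c_0B/2 .
\]
Thus $e_S\le-\beta$ on $I_j$, where $\beta=c_0\eta B/4$. Let $U=\bigcup_{j\in S}I_j$ and $f_S(x)=\lambda x-\beta\ind_U(x)$. Since $\lambda<1$, this rule belongs to $\mathcal S_{2r+1}\subset\mathcal S_L$. Put $\bar{\mathbf e}=\E[e_S(\by)\mid\by]$. Subtracting the common posterior variance given $(S,\by)$ from both losses, we get
\begin{align}
\E\norm{\bsth-\bst}^2-\E\norm{f_S(\by)-\bst}^2
&=\E\norm{\bsth-\lambda\by-e_S(\by)}^2-\E\norm{(e_S+\beta\ind_U)(\by)}^2\notag\\
&\ge\E\norm{e_S(\by)}^2-\E\norm{\bar{\mathbf e}}^2-\E\norm{(e_S+\beta\ind_U)(\by)}^2\notag\\
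&\ge c\beta^2rm/B-\E\norm{\bar{\mathbf e}}^2\ \ge\ c\alpha rB^4-\E\norm{\bar{\mathbf e}}^2.\label{eq:gainS}
\end{align}
The last line uses $(e_S+\beta)^2\le e_S^2-\beta^2$ on $U$, and $n\int_Up_S\ge crm/B$.

\emph{The data do not locate $S$.} Let $\pi_j=\Prob(j\in S\mid\by)$ and $W_j=\sum_i\omega(y_i-j)$. We have $|e_S(x)|\le C\eta B\sum_{j\in S}\omega(x-j)$ and $\sum_j\omega(x-j)\le C$. So by Cauchy-Schwarz,
\begin{equation}\label{eq:ebar}
\E\norm{\bar{\mathbf e}}^2\le C\eta^2B^2\sum_{j=1}^\tau\E[\pi_j^2W_j].
\end{equation}
If $S$ and $S'$ differ in at most one block, then $\int(z_S-z_{S'})^2p_0\le C/(B\tau)$, and hence $(Z_S-Z_{S'})^2\le C\eta^2/(B\tau)$. Therefore
\[
\delta:=\int\frac{(p_S-p_{S'})^2}{p_{S'}}\le\frac{C\eta^2}{B\tau},\qquad n\delta\le C\alpha B^2\le\tfrac12\log m
\]
for small $\alpha$. Consequently
\[
\int\frac{(p_S^{\otimes n})^2}{p_{S'}^{\otimes n}}W_j=n(1+\delta)^{n-1}\int\omega(x-j)\frac{p_S(x)^2}{p_{S'}(x)}dx\le Cm^{3/2}.
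\]
By Jensen's inequality, $\E[\pi_j^2W_j]$ can only increase if $\pi_j$ is also conditioned on the draws in the blocks not containing $j$. Given those draws, let $F_l$ be the density of $\by$ when $l$ is drawn from the block of $j$, and let $\bar F$ be the average of these $m$ densities. The conditional posterior probability of $j$ is $F_j/(m\bar F)$. By convexity of $1/x$,
\[
\int\Big(\frac{F_j}{m\bar F}\Big)^2W_j\bar F\le\frac1{m^3}\sum_l\int\frac{F_j^2}{F_l}W_j\le Cm^{-1/2}.
\]
So \eqref{eq:ebar} is at most $C\alpha rB^5m^{-1/2}$, and \eqref{eq:gainS} is at least $cr\log^2m$ for large $m_0$. The left side of \eqref{eq:gainS} is an average of $R(\bst,\bsth)-R(\bst,f_S(\by))$ over $(S,\bst)$, which proves the claim.

\emph{Choice of $r$.} Let $r_0=\lfloor(L-1)/2\rfloor\ge L/4$. If $n\ge r_0m_0^2$, take $r=r_0$. If $m_0^2\le n<r_0m_0^2$, take $r=\lfloor n/m_0^2\rfloor$. This gives the lower bound $cn$, which suffices because $L\log^2(en/L)\le Cn$. If $n<m_0^2$, restrict to vectors $\bst$ with equal entries. A constant rule then has risk $0$, while the minimax risk on this line is $1$. \qed

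\subsection{Proof of Theorem \ref{thm:tail}}\label{sec:pf3}
Choose $a\ge1$ with $Q(a-1/a)=k/n$. From $k/n\ge Q(a)\ge ce^{-a^2}$ and $a\ge1$ we get $a^2\ge c\log(en/k)$. From $Q(x)\le C\phi(x)/(1+x)$ for $x\ge0$ we get
\[
\phi(a+1/a)/a=e^{-2}\phi(a-1/a)/a\ge ck/n .
\]
Let $\bst$ be uniform on $\{-a,a\}^n$, and let $\mathcal Y$ be the set of $\by$ with exactly $k$ entries in $I=[-1/a,1/a]$. For $\by\in\mathcal Y$, define $\bst^\pm(\by)$ to have entry $\pm a$ where $y_i\in I$, and entry $a\operatorname{sign}(y_i)$ elsewhere. Each of these two vectors is reproduced exactly by a rule in $\mathcal S_2$. They are $2a\sqrt k$ apart, so $\bsth(\by)$ is at squared distance at least $ka^2$ from one of them. Hence the joint probability that $\Orc_2=0$ and the loss is at least $ka^2$ is no less than
\[
\int_{\mathcal Y}2^{-n}\min_\pm\prod_i\phi\big(y_i-\theta_i^\pm(\by)\big)\,d\by
\ge\binom nk\Big(\frac{\phi(a+1/a)}a\Big)^k\Big(1-\frac kn\Big)^{n-k}\ge e^{-Ck}.
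\]
Here we used $\binom nk\ge(n/k)^k$ and $(1-k/n)^{n-k}\ge e^{-k}$. Some $\bst\in\{-a,a\}^n$ attains at least this average. \qed

\section{Concluding remarks}\label{sec:conc}
For $L\ge3$, the worst-case cost of learning $L$ clusters from the data is of order $\sigma^2\log^2(en/L)$ per cluster. Neither an unknown $L$ nor an oracle that sees the noise changes this order.

Two gaps remain. Theorem \ref{thm:lower} needs three pieces, so we do not claim that the order $\log^2n$ is optimal for $L\le2$. The exponents in Theorems \ref{thm:upper} and \ref{thm:tail} differ by the factor $\log^3(e\ell_\e)$. The results are also purely theoretical: the constants are large, and we give neither an efficient algorithm for \eqref{eq:est} nor a numerical study. A practical estimator with the same guarantee would be valuable.

\appendices
\section{Proofs of the preliminary lemmas}\label{app:general}
\subsection{Proof of Lemma \ref{lem:emp}}
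(a) We have $\E\exp(\frac14w_i^2\ind_{\{|w_i|>2B\}})\le1+\sqrt2e^{-B^2}$. Since $ne^{-B^2}\le k$, the claim follows from Chernoff's bound.

(b) Partition $\R$ into $n$ intervals, on each of which $p$ has integral $1$. Given $h$, mark the unbounded intervals and those whose closure contains a breakpoint. At most $200k+2$ are marked. On each maximal run of unmarked intervals $h$ is affine. Round its two end values towards zero to multiples of $k/n$, and interpolate linearly. Let $h_0$ be the resulting function, set to zero on the marked intervals. Then $|h_0|\le1$ and
\[
|h-h_0|\le b:=\min(1,k/n)+\ind_{\rm marked},\qquad\int bp\le Ck,\qquad\int h_0^2p\le2\int h^2p+Ck .
\]
The pair $(h_0,b)$ ranges over a deterministic set of size at most $(H+n/k)^{Ck}=e^{Cu}$.

Put $\bar w_i=w_i\ind_{\{|w_i|\le2B\}}/(2B)$. Bernstein's inequality and a union bound show that, with probability at least $1-Ce^{-u}$, the following hold for all pairs. First, $\sum_ib(y_i)\le Cu$. Second, the sums of $h_0(y_i)$, of $h_0(y_i)^2$ and of $\bar w_ih_0(y_i)$ are within $C\Delta(h_0)$ of their means, where $\Delta(h_0)\le C\Delta(h)$. Replacing $h_0$ by $h$ changes each sum and each mean by at most $Cu$.

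It remains to undo the truncation. By (a), $\sum_i|w_i|\ind_{\{|w_i|>2B\}}\le Cu$, and the mean of this sum is at most $ne^{-2B^2}\le k$. This gives the displayed inequalities. The statement about test functions follows from the case $a=2$.

(c) Let $h$ equal $(N_j-P_j)/(N_j+P_j)$ on each cell $j\in S$, and $0$ elsewhere. Then $h\in\F_{100k}$ and $|h|\le1$. With $d=\sum_{j\in S}d_j$, we have $\sum_ih(y_i)-\int hp=d$ and $\int h^2p\le d$. By (b), $d\le C(\sqrt{ud}+u)$, so $d\le Cu$. Apply this to each translate $S+l$ and sum with weights $e^{-2|l|}$. \qed

\subsection{Proof of Lemma \ref{lem:ker}}
(a) Since $\chi$ is a Schwartz function,
\begin{equation}\label{eq:K1}
|K_1'(x)|\le CB^2(1+B|x|)^{-22}e^{-x^2/2}.
\end{equation}
This gives the first two bounds for $r=1$.

For $|\operatorname{Im}z|\le1$ we have $\operatorname{Re}\cosh z\ge e^{|\operatorname{Re}z|}/4$. So in this strip $\sech z$ is analytic, has positive real part, and has modulus at most $4e^{-|\operatorname{Re}z|}$. Therefore
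\[
|\hat K_2(\xi+iv)|\le\min\big(2,\,28B^2e^{-|\xi|/(3B)}\big),\qquad|v|\le3B .
\]
Fourier inversion gives $\norm{K_2'}_\infty\le CB^2\log^2B$. Shifting the contour to $v=\pm3B$ and using Plancherel's theorem gives $\int e^{6B|x|}K_2'(x)^2dx\le CB^3\log^3B$. By Cauchy-Schwarz,
\begin{equation}\label{eq:K2}
\int e^{2B|x|}|K_2'(x)|dx\le C\Lambda_2 .
\end{equation}

For the bias, note that $\hat K_1(\xi)=\E\hat\chi((\xi-Z)/B)$ with $Z$ standard normal. So both kernels satisfy $0\le\hat K_r\le1$ on $\R$, and $1-\hat K_r(\xi)\le e^{-4B^2}$ for $|\xi|\le3B$. Let $g=\phi*K_r'-\phi'$. Fourier inversion gives $\norm g_\infty\le Ce^{-4B^2}$, and we also have $\int e^{|x|}|g|\le C\Lambda_r$. Splitting the integral at $|x|=2B^2$,
\[
\norm g_1\le CB^2e^{-4B^2}+C\Lambda_re^{-2B^2}\le Ce^{-B^2}.
\]
Hence $\norm{p*K_r'-p'}_1\le n\norm g_1\le Ck$.

(b) We use $\phi(w-z)\le\phi(w)e^{|w||z|}$. In $\int\phi(w-z)|K_1'(z)|dz$, the range $|z|>B^{-1/2}$ contributes at most $CB^{-9}e^{-w^2/4}$ by \eqref{eq:K1}. The range $|z|\le B^{-1/2}$ contributes at most $CB\phi(w)$ if $|w|\le B^{1/2}$, and at most $CB\phi(w)e^{|w|}\le CB^{-9}e^{-2|w|}$ otherwise. Thus
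\[
(\phi*|K_1'|)(w)\le CB\phi(w)+CB^{-9}e^{-2|w|}.
\]
Similarly, splitting at $|w|=\log B$,
\[
\sup_{|z|\le1}\phi(w-z)\le\phi(w)e^{|w|}\le B\phi(w)+CB^{-9}e^{-2|w|}.
\]
Put $w=x-\theta_i$ and sum over $i$. Each $i$ contributes at least $1/3$ to $P_l$ for the cell $l$ containing $\theta_i$, so $\sum_ie^{-2|x-\theta_i|}\le CP_j^*$. Both claims follow.

(c) By \eqref{eq:K2}, $(\phi*|K_2'|)(w)\le C\Lambda_2\phi(w)$ for $|w|\le2B$. The integral of $\phi*|K_2'|$ over $|w|>2B$ is at most $e^{-4B^2}\cdot2e^{2B^2}\cdot C\Lambda_2\le C\Lambda_2k/n$. Sum over $i$. \qed

\subsection{Proof of Lemma \ref{lem:tal}}
By Lemma \ref{lem:ker}(a), we may replace $p'$ by $\E D_r=p*K_r'$ at a cost of $Ck$. Write $\int hD_r=\sum_iF_h(y_i)$, where $F_h(y)=\int h(x)K_r'(x-y)dx$. The class of functions $h$ is symmetric. It is also weak-$*$ separable in $L^\infty$, so a countable subclass gives the same supremum $Z$ of $\int h(D_r-\E D_r)$. We have
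\[
|F_h|\le C\Lambda_r,\qquad\sum_i\E F_h(y_i)^2\le\norm{K_r'}_1\int h^2\rho_r\le Ca\Lambda_r^2u .
\]
On the remote cells, $\E\int|D_r-\E D_r|\le2\int\rho_r\le Cn\Lambda_re^{-B^2}\le C\Lambda_rk$. On $S$, use Cauchy-Schwarz with weight $\rho_r$, together with $\operatorname{Var}D_r(x)\le\norm{K_r'}_\infty\rho_r(x)$. This gives
\[
\E Z\le(a\Lambda_ru)^{1/2}(Ck\Lambda_r^2)^{1/2}+C\Lambda_rk\le CaBu,
\]
because $\sqrt{uk}=u/B$ and $\Lambda_r^{3/2}\le CB^2$. Now apply Fact \ref{fact:KR} with $t=auB^2/\Lambda_r^2$, and use $\Lambda_r\ge B$. \qed

\section{Proofs of the lemmas on the pilot estimator}\label{app:pilot}
\subsection{Proof of Lemma \ref{lem:pair}}
By scaling, assume that $\norm{h(\by)}^2=u$. The required bound is then $C_1Bu$. At most $u$ indices have $|h(y_i)|>1$. By (T1) and Cauchy-Schwarz they contribute at most $2\sqrt{C_0}Bu$. We may therefore replace $h$ by $h\ind_{\{|h|\le1\}}$, which lies in $\F_{6k}$ and has at most $2k$ nonconstant pieces.

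Let $\Gamma$ consist of the breakpoints of $h$ and the zeros of its nonconstant pieces, so that $|\Gamma|\le8k$. If $\operatorname{dist}(x,\Gamma)\ge1$, then $h$ is affine and does not change sign on $(x-1,x+1)$. Hence $|h'(x)|\le|h(x)|$ at such $x$.

Call an integer $j$ \emph{far} if $\operatorname{dist}(j,\Gamma)\ge2$. Let $g$ be continuous and affine on each cell, with $g(j)=h(j)$ at far integers and $g(j)=0$ at the others. Then $g=h$ on every cell with two far endpoints, and there are at most $5|\Gamma|\le40k$ other cells. So $g,g'\in\F_{80k+1}$ and $h-g\in\F_{86k}$.

If $g$ is not identically zero on a cell, then one endpoint is far, and every $x$ in the closed cell has $\operatorname{dist}(x,\Gamma)\ge1$. The values of $|h|$ at both endpoints are then at most $2|h(x)|$. Also, $g'$ equals either $h'$ or, up to sign, the value of $h$ at an endpoint. Thus $|g|\le2|h|$ and $|g'|\le2|h|$ everywhere.

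It follows that (T2) applies to $g/3$ and (T3) applies to $(h-g)/3$. Subtracting the conditions for $\bv$ and $\bv'$ gives $|\langle\bv-\bv',h(\by)\rangle|\le12C_0Bu$. \qed

\subsection{Proof of Lemma \ref{lem:pass}}
We work on $\mathcal E_k$, and take $\bv=\bst$. Condition (T1) follows from Lemma \ref{lem:emp}(a). For (T2), Lemma \ref{lem:emp}(b) shows that $\langle\bw,g(\by)\rangle$ is within $CBu$ of $-\int gp'=\int g'p$, which is within $Cu$ of $\sum_ig'(y_i)$.

For (T3), by Lemma \ref{lem:emp}(b) it suffices to show that $|\int h(D-p')|\le CBu$. Let $T$ be a set of at most $40k$ cells outside which $h$ vanishes. Write $h=h_1+h_2$, where $h_2$ is the restriction of $h$ to the flagged cells. Recall that $\int h^2p\le Cu$.

\emph{Unflagged cells.} For $x$ in an unflagged cell $j$, \eqref{eq:NP} and Lemma \ref{lem:ker}(b) give
\[
P_j^*\le2N_j^*+2d_j^*\le CB^8(P_j+d_j^*+1)\le CB^9\big(p(x)+d_j^*+1\big)+CB^{-1}P_j^* .
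\]
Since $B$ is large, the last term can be absorbed into the left side. Using Lemma \ref{lem:ker}(b) again, $\rho_1(x)\le CBp(x)+C(d_j^*+1)$. By Lemma \ref{lem:emp}(c), $\int h_1^2\rho_1\le C\Lambda_1u$.

There are at most $e^{Cu}$ sets of at most $40k$ non-remote cells. Apply Lemma \ref{lem:tal} to each of them, with $r=1$ and $a$ a large absolute constant. Outside an event of probability $e^{-u}$, we get $|\int h_1(D_1-p')|\le CBu$ for all $h$.

\emph{Steep cells.} Call a cell \emph{steep} if it contains a point $x$ such that
\[
p(z)>B^5(p(x)+1)e^{|z-x|}\quad\text{for some }z.
\]
This property is deterministic. We claim that there are at most $CkB^2$ steep cells.

Suppose that $z>x$; the other case is symmetric. Let $x'$ be the first point after $x$ at which $p(x')e^{-(x'-x)}=B^5(p(x)+1)$. Then $s(x')\ge1$. Let $b$ be the first point after $x'$ with $s(b)=1/4$, which exists because $s\to-\infty$ at $+\infty$. Let $a$ be the last point of $[x',b]$ with $s(a)=1$. Since $s\ge1/4$ on $[x',b]$, the interval $[a,b]$ is a rising shoulder, and $p(b)\ge e^{(b-x)/4}$. Thus $x$ is within $4\log p(b)$ of the top $b$ of a shoulder.

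A shoulder has length at least $3/4$, and $|s|\le1$ on it. So the integral of $p$ over it is at least $cp(b)$, and summing over the tops gives $\sum_bp(b)\le Cn$. There are at most $6k$ tops, and $\log p(b)\le B^2+p(b)e^{-B^2}$. The number of steep cells is therefore at most $\sum_b(8\log p(b)+2)\le CkB^2$.

\emph{Flagged cells.} If cell $j$ is not steep, choose $x$ in it with $p(x)\le P_j$. Then $P_l\le B^5(P_j+1)e^{|l-j|+1}$ for all $l$, so $P_j^*\le CB^5(P_j+1)$. If this cell is also flagged, \eqref{eq:NP} gives
\[
B^8(N_j+1)<N_j^*\le2P_j^*+2d_j^*\le CB^5(N_j+1+d_j^*),
\]
and hence $d_j^*\ge cB^3$. By Lemma \ref{lem:emp}(c), $T$ contains at most $Cu/B^3=Ck/B$ such cells.

So the flagged, non-remote cells of $T$ consist of at most $40k$ steep cells and at most $Ck/B$ other non-remote cells. The sets of this form make up a deterministic family, and the logarithm of its size is at most
\[
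Ck\log B+C(k/B)\log(e+CnB^3/k)\le CkB\le Ct_k .
\]
By Lemma \ref{lem:ker}(c), $\int h_2^2\rho_2\le C\Lambda_2u$. Apply Lemma \ref{lem:tal}, with $r=2$ and $a$ a large absolute constant, to each set in the family that has at most $40k$ cells. Since $uB^2/\Lambda_2^2=t_k$, we get $|\int h_2(D_2-p')|\le CBu$ for all $h$, outside an event of probability $e^{-t_k}$.

This proves (T3). None of the constants above depends on $C_0$ or $H$, so $C_0$ can be chosen as stated. \qed

\subsection{Proof of Lemma \ref{lem:gain}}
By reflection, assume that there are at least $3k$ rising shoulders. We work on $\mathcal E_k$. Let $f\in\F_k$ attain $\Orc_k$, and put $\gamma(x)=f(x)-x$.

At most $k-1$ shoulders are not contained in a single piece of $f$. An affine function changes sign at most once, so each piece contains at most one shoulder on which $\gamma-5/8$ takes both signs. We can therefore pick $k$ rising shoulders $[a,b]$ on each of which either $\gamma\le5/8$ throughout or $\gamma\ge5/8$ throughout.

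Since $s'\ge-1$, we have $s\ge7/8$ on $[a,a+1/8]$ and $s\le3/8$ on $[b-1/8,b]$. In the first case choose a subinterval of $[a,a+1/8]$ and set $h=1$ on it. In the second choose a subinterval of $[b-1/8,b]$ and set $h=-1$ on it. As $p\ge B^5$ on a shoulder, each subinterval can be chosen so that the integral of $p$ over it is exactly $B^5/8$. Set $h=0$ elsewhere. Then
\[
h\in\F_{2k+1},\qquad\int h^2p=\frac{kB^5}8,\qquad h\gamma\le\tfrac58h,\qquad h\big(\tfrac58-s\big)\le-\tfrac14h^2,\qquad\Delta(h)\le CkB^{7/2}.
\]
The rule $f+h/4$ lies in $\F_{3k}$, and $f(y_i)-\theta_i=\gamma(y_i)+w_i$. Lemma \ref{lem:emp}(b) holds uniformly in $h$, so
\begin{align*}
\Orc_{3k}-\Orc_k&\le\sum_i\Big[\tfrac1{16}h(y_i)^2+\tfrac12h(y_i)\big(\tfrac58+w_i\big)\Big]\\
&\le\int\Big[\tfrac1{16}h^2+\tfrac12h\big(\tfrac58-s\big)\Big]p+CkB^{9/2}
\le-\frac{kB^5}{128}+CkB^{9/2}.
\end{align*}
For large $B$ this is at most $-kB^5/200=-B\psi(k)/200$. \qed

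\end{document}
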